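# Sensor Selection for Factored Markov Decision Processes with Local Sensors: Budget Overhead, Robustness and a Coupling Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A factored Markov decision process (fMDP) describes a large system through $n$ small state variables. Bhargav, Ghasemi and Sundaram showed that choosing its sensors under a budget is inapproximable. We ask by what factor the budget must grow before an efficient algorithm can match the best sensor set to within $\varepsilon$ in normalized return. We assume that each sensor reads one variable, and that the variables have bounded domains, start independently and interact on a graph of bounded degree. The reward is unobserved, lies in $[0,1]$, and changes by at most $1/n$ when one variable changes.

Let $\rho$ be the probability that a variable consults its neighbors in one step, and let $T=\lceil\ln(3/\varepsilon)/(1-\gamma)\rceil$, where $\gamma$ is the discount factor. If $\rho T$ is below a constant depending on the degree, a randomized greedy algorithm succeeds with a factor independent of $n$ and of the number of sensors. No submodularity of the return is needed. If $\rho T$ is above an absolute constant, $\varepsilon$ is small and $\gamma\ge1/2$, even a factor $n^{c/\log\log n}$ is NP-hard to achieve at some constant degree. The positive result rests on a robustness theorem: below the threshold, the optimal return is continuous in the *average* error of the sensors, uniformly in $n$.

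## 1 Introduction

Factored Markov decision processes (fMDPs) model systems made of many small parts, each of which interacts with a few others [2]. In a team of robots, each robot moves mostly on its own, while the utility of the team depends on how neighbors coordinate. In a network of micro-grids, a fault occasionally passes from one node to the next. In both cases a designer must decide before operation which sensors to install.

Bhargav, Ghasemi and Sundaram [1] formulated this design problem and proved that it is NP-hard to approximate within a polynomial factor, even given an oracle for optimal policies. They also found that greedy selection does well in experiments, although it can fail badly. Their work leaves open which fMDPs admit an efficient design with a guarantee on the return.

| Reference(s) | Problem setting | Result |
|---|---|---|
| [3], [4] | Submodular information or value objectives | Guarantees for greedy selection |
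| [5] | Run-time selection in partially observable MDPs | Constant factor in mutual information, and a resulting bound on value loss |
| [6] | One-shot decisions, oracle model | Approximable for substitutes, inapproximable in general |
| [1] | fMDPs, exact budget | Inapproximable |
| **This work** | fMDPs with local sensors and evenly spread rewards | Budget overhead independent of $n$ below a coupling threshold, and NP-hardness above it |

*Table 1: Selected results on sensor selection. See also [7] and the survey [8].*

The known guarantees in Table 1 rely on submodularity, which the return of an fMDP lacks. We instead let the designer overspend by a factor $L$, called the *overhead*. With a constant overhead, it is not hard to buy sensors that imitate any affordable set accurately at most of the variables.

The difficulty is to show that this suffices. A centralized controller can let every action depend on every reading, so one bad reading might spoil the whole return. Continuity results for the observation channel [9] use the total variation distance of the joint channel. This distance is typically close to 1 when each of many sensors has a small error. Dimension-free estimates for filters [10] assume mixing dynamics and do not concern optimal control.

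**Contributions.** All results concern the model of Section 2. There, $\rho T$ is the expected number of times that a variable consults its neighbors during the part of the horizon that matters at accuracy $\varepsilon$.

First, we show that overhead $n^{c/\log\log n}$ is NP-hard to achieve once $\rho T$ exceeds an absolute constant, for small $\varepsilon$ and $\gamma\ge1/2$ (Theorem 1). The instances have three-valued variables and constant degree.

Second, we prove that when $\rho T$ is below a constant depending on the degree, sensor errors that are small on average have a small effect on the optimal return (Theorem 2). This is our main result. It needs no mixing of the dynamics and no noise in the sensors, and it allows arbitrary centralized policies.

Third, we deduce that in this regime a greedy algorithm achieves an overhead independent of $n$ (Theorem 3). The overhead is polynomial in $1/\varepsilon$ for fixed $\gamma$. Under a stronger condition on the coupling, it is polynomial in $1/(1-\gamma)$ as well. At any fixed, sufficiently large degree, these results locate the critical coupling up to a constant factor.

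We use several existing ideas. Exchanging two independent samples across a cluster boundary comes from disagreement percolation [12]. That a posterior sample has the prior as its unconditional law is the basis of the Nishimori identities [13]. Our hard instances use a flip symmetry of the kind behind phase transitions in filtering [11]. The algorithm is a threshold greedy rule [14] for mutual information [3]. Mutual information is combined with Pinsker's inequality in [5], and entropy maximization is used to select universal features in [15]. The new step is a causal translation of one stream of readings into another, in closed loop, which alters only a small fraction of the variables.

## 2 Problem Formulation

An fMDP has state $s=(s_1,\dots,s_n)$, where $s_j\in\mathcal S_j$, $|\mathcal S_j|\le q$ and $q\ge2$. We call the indices $j$ *sites*. They are the vertices of a graph $\mathcal G$ of maximum degree at most $d$, where $d\ge1$. The joint action $a$ ranges over an arbitrary finite set.

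The initial states of the sites are independent. Given $(s,a)$, the sites move independently. The kernel $\mathcal T_j(x\mid s,a)$ of site $j$ depends on $s$ only through $j$ and its neighbors.

The reward satisfies

$$0\le r(s,a)\le1,\qquad |r(s,a)-r(s',a)|\le\frac{|\{j:s_j\ne s'_j\}|}{n}. \tag{1}$$

Its dependence on $a$ is unrestricted. After rescaling by a constant, (1) covers any average of $n$ bounded local utilities in which each variable appears a bounded number of times.

A *splitting* of $\mathcal T_j$ is a decomposition into nonnegative terms

$$\mathcal T_j(x\mid s,a)=\mathcal T_j^0(x\mid s_j,a)+\mathcal T_j^1(x\mid s,a).$$

**Definition 1.** The fMDP has *coupling* $\rho$ if every $\mathcal T_j$ has a splitting with $\sum_x\mathcal T^1_j(x\mid s,a)=\rho$ for all $s,a$. It has *relative coupling* $\rho$ if every $\mathcal T_j$ has a splitting with $\mathcal T_j^1\le\rho\,\mathcal T_j$ pointwise.

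Under coupling $\rho$, each site ignores its neighbors with probability $1-\rho$ at each step. An example is a fault cascade in which the transmission probabilities into each node sum to at most $\rho$. Relative coupling is a stronger requirement, under which neighbors can only rescale transition probabilities slightly. Independent dynamics have $\rho=0$ in both senses.

### 2.1 The Sensor Selection Problem

Let $\Omega=\Omega_1\cup\dots\cup\Omega_n$ be a set of $m$ candidate sensors. A sensor in $\Omega_j$ has a finite output alphabet and an explicitly given likelihood that depends only on $s_j$. Given the states, readings are independent across sensors and times. Sensor $i$ costs $c_i\ge0$, and $c(\Gamma)=\sum_{i\in\Gamma}c_i$. Signals that are always available are sensors of cost zero.

With the set $\Gamma$ installed, the agent chooses $a(t)$ from its readings up to time $t$ and its earlier actions, possibly at random. For a discount factor $\gamma\in(0,1)$, the normalized optimal return is

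$$J_\Gamma=\sup_\pi\ (1-\gamma)\,\mathbb E^\pi\sum_{t\ge0}\gamma^t r(s(t),a(t)).$$

For an accuracy $\varepsilon\in(0,1)$, put

$$H=\frac1{1-\gamma},\qquad T=\lceil H\ln(3/\varepsilon)\rceil ,$$

so that $\gamma^T\le\varepsilon/3$.

**Problem 1 (Sensor selection with overhead $L$).** Given an fMDP as above, its sensors, a budget $C>0$ and an accuracy $\varepsilon$, find $\hat\Gamma\subseteq\Omega$ such that

$$c(\hat\Gamma)\le LC\qquad\text{and}\qquad J_{\hat\Gamma}\ge\max_{c(\Gamma)\le C}J_\Gamma-\varepsilon .$$

**Remark 1.** The formulation in [1] allows arbitrary rewards and sensors of the whole state, and it shows past rewards to the agent. We impose (1), use local sensors, and do not reveal the global reward, which would act as a sensor of the whole state.

## 3 Complexity and Approximability Analysis

We first prove hardness for large $\rho T$, and then robustness for small $\rho T$. Proofs omitted here and in Section 4 are in Appendix A.

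### 3.1 The Nearest Codeword Problem and Hardness

We reduce from the nearest codeword problem, written in its parity-check form.

**Problem 2 (Gap Nearest Codeword).** Given nonzero vectors $v_1,\dots,v_N,w\in\mathbb F_2^k$ with $k\le N$, and an integer $K\ge1$, distinguish the following cases.

- *Yes:* $w$ lies in the span of at most $K$ of the $v_i$.
- *No:* $w$ does not lie in the span of any set of at most $gK$ of the $v_i$.

For some constant $c_0>0$, this problem is NP-hard with $g=N^{c_0/\log\log N}$ [16].

We also use explicit expanders [17]. There are constants $D$ and $\eta\in(0,1]$ with the following property. For every perfect square $M$, one can efficiently construct a multigraph on $\{1,\dots,M\}$ of maximum degree at most $D$ in which every set $Q$ of at most $M/2$ vertices has at least $\eta|Q|$ outgoing edges. Put $\beta=10(D+1)/\eta$.

*Example 1:* Given an instance of Problem 2, build a circuit of two-input XOR gates and copy gates, with fan-out at most two. On input $x\in\mathbb F_2^k$, it computes $\langle v_i,x\rangle$ on a separate wire $u_i$ for each $i$, and it also computes $\langle w,x\rangle$. Append a chain of copies of the last value, long enough to make up at least half of all wires. Call these copies the *target wires*. The number $W$ of wires is polynomial in $N$. Let $M$ be the least square with $M\ge\log_2(4W)$.

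*States.* Each wire $u$ has a *cloud* of $M$ bit sites $(u,1),\dots,(u,M)$. These hold independent uniform bits that never change. There are also two kinds of check sites:

- For each cloud and each expander edge that is not a loop, a check is adjacent to the two corresponding bit sites.
- For each gate and each $l\le M$, a check is adjacent to the sites $(u,l)$, where $u$ ranges over the input and output wires of the gate.

*Transitions.* Each check starts blank. At each step it records the XOR of its neighbors with probability $\rho>0$, and otherwise keeps its state.

*Sensors.* Every check is read exactly at no cost. Every bit site in the clouds of $u_1,\dots,u_N$ has an exact sensor of cost 1. The budget is $C=KM$.

*Actions and reward.* The action is a guess for every bit site in a target cloud. The reward is the number of correct guesses divided by $n$.

This fMDP has $q=3$, degree at most $D+3$ and coupling $\rho$, and it satisfies (1). It has $n\le WM(2+D/2)$ sites. The target sites therefore form a fraction $\sigma\ge1/(D+4)$ of all sites.

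**Lemma 1.** *In Example 1, let $I(\Gamma)$ be the set of indices $i$ for which $\Gamma$ reads a bit site in the cloud of $u_i$.*

*(i) If $w\notin\operatorname{span}\{v_i:i\in I(\Gamma)\}$, then $J_\Gamma=\sigma/2$.*

*(ii) In the Yes case, some $\Gamma$ with $c(\Gamma)\le C$ has $J_\Gamma\ge\sigma/2+\gamma^{\lceil\beta/\rho\rceil}\sigma/5$.*

**Theorem 1.** *There are absolute constants $d_0,\Lambda,\varepsilon_0,c>0$ with the following property. Fix rational numbers $\gamma\in[1/2,1)$, $\varepsilon\in(0,\varepsilon_0)$ and $\rho\in(0,1]$ with $\rho T\ge\Lambda$. On fMDPs with $q=3$, degree at most $d_0$ and coupling $\rho$, Problem 1 with overhead $n^{c/\log\log n}$ is NP-hard. This holds even on instances where an optimal policy for every sensor set can be executed in polynomial time.*

*Proof.* Take $d_0=D+3$, $\Lambda=32\beta$ and $\varepsilon_0=(5(D+4))^{-2}$, and use Example 1. Since $\varepsilon\le1/3$, we have $T\le4H\ln(1/\varepsilon)$, so $\rho H\ln(1/\varepsilon)\ge8\beta$. Since $\gamma\ge1/2$, we have $\gamma\ge e^{-2/H}$. Hence

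$$\gamma^{\lceil\beta/\rho\rceil}\ge e^{-4\beta/(\rho H)}\ge\sqrt\varepsilon .$$

In the Yes case, Lemma 1(ii) shows that the optimum exceeds $\sigma/2+\varepsilon$. By Lemma 1(i), any solution $\hat\Gamma$ of Problem 1 then satisfies

$$w\in\operatorname{span}\{v_i:i\in I(\hat\Gamma)\},\qquad |I(\hat\Gamma)|\le LKM .$$

In the No case, no set satisfies both conditions when $LM\le g$. Both can be tested in polynomial time, so a solver for Problem 1 decides Problem 2. As $n=N^{O(1)}$ and $M=O(\log N)$, the inequality $LM\le g$ holds for $L=n^{c/\log\log n}$ when $c$ is small and $N$ is large.

Finally, actions do not affect the dynamics, and the posterior of the bits is uniform on an affine subspace. An optimal policy finds the determined target bits by Gaussian elimination and guesses the others arbitrarily. ∎

### 3.2 Robustness under Weak Coupling

A *local observation model* $O$ assigns to each site a kernel $O_j(z\mid x)$ from $\mathcal S_j$ to a finite alphabet. Every sensor set defines such a model. Write $J(O)$ for the normalized optimal return under $O$. For two models on the same alphabets, put

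$$\operatorname{dist}(O,\tilde O)=\frac1n\sum_{j=1}^n\max_{x\in\mathcal S_j}\|O_j(\cdot\mid x)-\tilde O_j(\cdot\mid x)\|_{\rm TV}.$$

This distance is small if all sensors are slightly wrong. It is also small if a small fraction of the sites have completely wrong sensors.

**Theorem 2.** *Consider an fMDP as in Section 2. Let $\ell=T+2+\lceil\log_2(3(d+1)/\varepsilon)\rceil$, and put*

$$\tau_1=\frac{\varepsilon}{24(d+1)(T+1)\,\ell\,2^T},\qquad \tau_2=\frac{\varepsilon}{9(d+1)(T+1)^2}.$$

*Then $|J(O)-J(\tilde O)|\le\varepsilon$ in each of the following cases.*

*(i) The fMDP has coupling $\rho$ with $\rho T\le(11d^2)^{-4}$, and $\operatorname{dist}(O,\tilde O)\le\tau_1$.*

*(ii) The fMDP has relative coupling $\rho$ with $\rho T^2\le1/(6d^2)$, and $\operatorname{dist}(O,\tilde O)\le\tau_2$.*

A policy for $O$ may behave arbitrarily badly on readings drawn from $\tilde O$. We therefore translate the real readings, as they arrive, into fictitious readings whose law is *exactly* the one the policy expects.

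*Flags.* Fix splittings as in the hypothesis. Give the transition of site $j$ into time $u\ge1$ a hidden *coupling flag* $f_j(u)\in\{0,1\}$. The pair $(s_j(u),f_j(u))$ takes the value $(x,f)$ with probability $\mathcal T_j^f(x\mid s(u-1),a(u-1))$. Next, put

$$O_j^0=\tilde O_j^0=\min(O_j,\tilde O_j),\qquad O_j^1=O_j-O_j^0,\qquad\tilde O_j^1=\tilde O_j-\tilde O_j^0 .$$

These give each reading a hidden *error flag* $e_j(u)$ in the same way. A flag is *raised* if it equals 1. The flags do not change the law of the states and readings.

A *configuration* at time $t$ is a tuple $\xi=(\xi_1,\dots,\xi_n)$. Its entry $\xi_j$ lists the states and flags of site $j$ up to time $t$, together with the reading $z_j(t)$.

Condition on the readings, the actions and the agent's private random draws before time $t$. Under $O$ and any policy, the configuration then has law $\nu(\xi)\propto\prod_j\psi_j(\xi)$, where

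$$\psi_j(\xi)=\Pr[s_j(0)]\prod_{u=1}^t\mathcal T_j^{f_j(u)}\big(s_j(u)\mid s(u-1),a(u-1)\big)\prod_{u=0}^tO_j^{e_j(u)}\big(z_j(u)\mid s_j(u)\big). \tag{2}$$

This is Bayes' rule, since the factors contributed by the policy do not involve $\xi$. If $\xi_j$ has no raised coupling flag, then $\psi_j$ depends on $\xi_j$ alone.

*The translating policy.* Fix a deterministic policy $\pi$ for $O$. An agent receives real readings $\tilde z$ from $\tilde O$. It maintains fictitious readings $z$ and a set of sites $B_t$, starting from $B_{-1}=\emptyset$. Let $\mathcal G^2$ be the graph that joins distinct sites at distance at most two in $\mathcal G$. Its degree is at most $d^2$. Below, connectedness and components refer to $\mathcal G^2$.

At time $t=0,\dots,T$, let $\nu$ be the law given by (2) for the earlier fictitious readings. Let $\tilde\nu\propto\prod_j\tilde\psi_j$ be the corresponding law for $\tilde O$ and the earlier real readings. Both use the actions actually taken. The agent performs three steps.

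1. It draws $\tilde\xi$ from $\tilde\nu$ conditioned on the new real reading $\tilde z(t)$. Independently, it draws $\xi$ from $\nu$.
2. Let $E_t$ be the set of sites with a raised error flag in $\xi$ or $\tilde\xi$, and define $F_t$ likewise for coupling flags. Put $U_t=B_{t-1}\cup E_t$. The agent sets $B_t$ to be the union of the components of $U_t\cup F_t$ that meet $U_t$. Let $\bar B_t$ consist of $B_t$ and its neighbors in $\mathcal G$.
3. It forms the configuration $\xi^*$ that equals $\xi$ on $\bar B_t$ and $\tilde\xi$ elsewhere. It takes $z(t)$ from $\xi^*$ and plays the action that $\pi$ assigns to the fictitious history.

After time $T$ it acts arbitrarily. Let $\mathcal H_t$ denote everything the agent has seen, drawn or done before time $t$.

**Lemma 2.** *For $t\le T$, conditionally on $\mathcal H_t$, the pair $(\xi,\tilde\xi)$ has law $\nu\otimes\tilde\nu$, and $\xi^*$ has law $\nu$. Up to time $T$, the fictitious readings and the actions have the same law as in a run of $\pi$ under $O$.*

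*Proof.* We use induction on $t$. The fictitious history before time $t$ has the stated law, so $\nu$ is almost surely well defined. Given $\mathcal H_t$, the reading $\tilde z(t)$ has its marginal law under $\tilde\nu$. Hence $(\xi,\tilde\xi)\sim\nu\otimes\tilde\nu$.

Consider the map that exchanges $\xi_j$ and $\tilde\xi_j$ at every site outside $\bar B_t$. It leaves $E_t$ and $F_t$ unchanged, and hence $\bar B_t$ too. It is therefore an involution. We check that it preserves $\psi_j(\xi)\tilde\psi_j(\tilde\xi)$ for every $j$.

A site of $F_t$ either belongs to $B_t$ or has distance at least three from $B_t$ in $\mathcal G$. So this site and its neighbors lie all inside $\bar B_t$ or all outside it. For a site $j\notin F_t$, both factors depend only on the entries at $j$. It follows that for $j\in\bar B_t$, neither factor changes.

Now let $j\notin\bar B_t$. The sets $\bar B_u$ increase with $u$, so all earlier real and fictitious readings at $j$ agree. Neither $\xi_j$ nor $\tilde\xi_j$ has a raised error flag, and $O_j^0=\tilde O_j^0$. Thus $\psi_j$ and $\tilde\psi_j$ agree on the arguments in question. All the entries on which they depend are exchanged, so the two factors trade values.

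The involution therefore preserves $\nu\otimes\tilde\nu$. Its first output is $\xi^*$, so $\xi^*\sim\nu$. In particular, $z(t)$ has the correct conditional law given the fictitious history, which completes the induction. ∎

*Proof of Theorem 2.* Write $\tau=\operatorname{dist}(O,\tilde O)$. By symmetry, and because deterministic policies suffice for $J(O)$, it is enough to show that the translating policy loses at most $\varepsilon$ against $\pi$.

**Comparing rewards.** Let $t<T$, and consider the configurations drawn at time $t+1$. The action $a(t)$ is determined by $\mathcal H_{t+1}$. By Lemma 2, evaluating $r(\cdot,a(t))$ at the time-$t$ state of $\tilde\xi$ gives, in expectation, the agent's real reward at time $t$. Evaluating it at the time-$t$ state of $\xi^*$ gives the expected reward of $\pi$ under $O$.

These two states agree outside $\bar B_{t+1}\subseteq\bar B_T$. By (1), the total loss is at most

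$$\gamma^T+\frac{\mathbb E|\bar B_T|}{n}\le\frac\varepsilon3+\frac{(d+1)\,\mathbb E|B_T|}{n}. \tag{3}$$

It remains to bound the last term by $2\varepsilon/3$.

**Unconditional laws.** Average Lemma 2 over $\mathcal H_t$. Then $\xi$ is distributed as the true configuration in a run of $\pi$ under $O$. Likewise, $\tilde\xi$ is distributed as the true configuration in the agent's own run.

In either run, a reading at site $j$ raises its error flag with probability at most $\max_x\|O_j(\cdot\mid x)-\tilde O_j(\cdot\mid x)\|_{\rm TV}$. Therefore

$$\mathbb E|E_t|\le2(T+1)n\tau . \tag{4}$$

**Case (i).** In any run, the coupling flags are independent Bernoulli($\rho$) variables. So in each of $\xi$ and $\tilde\xi$, taken separately and unconditionally, the sites carry raised coupling flags independently, each with probability at most $p=\rho T$. Conditionally on the history, the flags need not be sparse or independent. We will use only the unconditional laws.

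Call a connected set $Q$ *dense* at time $t$ if $|Q\cap F_t|\ge|Q|/2$. In that case one of the two configurations has raised coupling flags on at least a quarter of $Q$. A fixed set of size $k$ is therefore dense with probability at most $2\cdot2^kp^{k/4}$.

Each site lies in at most $(ed^2)^k$ connected sets of size $k$ [18]. Let $Z_t$ count the sites that lie in some dense set of size greater than $\ell$. Since $2ed^2p^{1/4}\le2e/11<1/2$,

$$\mathbb EZ_t\le n\sum_{k>\ell}2\cdot2^{-k}=2^{1-\ell}n . \tag{5}$$

For a set of sites $B$, define

$$\Phi(B)=\sum_{Q\text{ a component of }B}\max(|Q|,\ell).$$

Then $|B|\le\Phi(B)$. Merging components cannot increase this sum, so $\Phi(U_t)\le\Phi(B_{t-1})+\ell|E_t|$.

Let $Q$ be a component of $B_t$. The set $Q\cap U_t$ is a nonempty union of components of $U_t$, and $Q\setminus U_t\subseteq F_t$. There are three possibilities.

- If $|Q|\le\ell$, then $\max(|Q|,\ell)=\ell\le\Phi(Q\cap U_t)$.
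- If $|Q|>\ell$ and $Q$ is not dense, then $|Q|\le2|Q\cap U_t|\le2\Phi(Q\cap U_t)$.
- If $|Q|>\ell$ and $Q$ is dense, then every site of $Q$ is counted by $Z_t$.

Summing over $Q$ gives

$$\Phi(B_t)\le2\Phi(B_{t-1})+2\ell|E_t|+Z_t .$$

Take expectations, apply (4) and (5), and iterate from $\Phi(B_{-1})=0$. This yields

$$\frac{(d+1)\,\mathbb E|B_T|}{n}\le(d+1)\,2^{T+1}\Big(4\ell(T+1)\tau+2^{1-\ell}\Big)\le\frac\varepsilon3+\frac\varepsilon3 ,$$

by the choices of $\tau_1$ and $\ell$.

**Case (ii).** Condition on $\mathcal H_t$ and on all entries of $\xi$ and $\tilde\xi$ except the coupling flags. This fixes $U_t$. By (2), the coupling flags are now independent, and each is raised with probability $\mathcal T_j^1/\mathcal T_j\le\rho$. So the sites belong to $F_t$ independently, each with probability at most $2\rho T$.

Every site of $B_t$ ends a self-avoiding path in $\mathcal G^2$ that starts in $U_t$ and has all its other sites in $F_t$. Also, $2\rho Td^2\le1/(3T)\le1/(T+2)$. Hence

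$$\mathbb E|B_t|\le\mathbb E|U_t|\sum_{k\ge0}(2\rho Td^2)^k\le\Big(1+\frac1{T+1}\Big)\big(\mathbb E|B_{t-1}|+\mathbb E|E_t|\big).$$

Iterating and using (4) gives $\mathbb E|B_T|\le2e(T+1)^2n\tau$. As $2e<6$ and $\tau\le\tau_2$, the last term of (3) is at most $2\varepsilon/3$. ∎

**Remark 2.** Case (i) does not follow by treating the coupling as negligible. For fixed $d$, it allows accuracies $\varepsilon$ as small as $e^{-\Omega(1/(\rho H))}$, whereas the coupling can change the return by order $\rho H$.

## 4 A Greedy Algorithm with Bounded Overhead

Greedy selection by return can need unbounded overhead even at a single site (Appendix B). We select by local information instead. Let $X_j$ be uniform on $\mathcal S_j$, and let $Y_{\Gamma\cap\Omega_j}$ be one set of readings of $X_j$ by the sensors in $\Gamma\cap\Omega_j$. Define

$$\mathcal I(\Gamma)=\frac1n\sum_{j=1}^nI(X_j;Y_{\Gamma\cap\Omega_j})\in[0,\ln q].$$

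This function is monotone and submodular, because the readings are conditionally independent [3].

> **Algorithm 1: Information-greedy selection**
>
> **Input:** sensor likelihoods and costs, budget $C$, tolerance $\tau$.
>
> 1. If $q\ln q/\tau^2\ge m$, return all sensors of cost at most $C$.
> 2. Set $\theta=2\tau^2/q$ and $\hat\Gamma=\{i:c_i\le C/m\}$.
> 3. For each sensor $i$ with $C/m<c_i\le C$, in any order:
>    - Estimate $\mathcal I(\hat\Gamma\cup\{i\})-\mathcal I(\hat\Gamma)$ to within $\theta c_i/(4C)$.
>    - If the estimate is at least $3\theta c_i/(4C)$, add $i$ to $\hat\Gamma$.
> 4. Return $\hat\Gamma$.

**Lemma 3.** *For $\delta\in(0,1)$, Algorithm 1 can be run in time polynomial in its input size and $\log(1/\delta)$ so that the following statements hold with probability at least $1-\delta$.*

*(i) $c(\hat\Gamma)\le(1+q\ln q/\tau^2)\,C$.*

*(ii) For every $\Gamma$ with $c(\Gamma)\le C$, let $O$ be the observation model of $\hat\Gamma\cup\Gamma$. From the readings of $\hat\Gamma$, an agent can generate readings with a local model $\tilde O$ that satisfies*

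$$\frac1n\sum_j\max_x\mathrm{KL}\big(O_j(\cdot\mid x)\,\|\,\tilde O_j(\cdot\mid x)\big)\le2\tau^2\qquad\text{and}\qquad\operatorname{dist}(O,\tilde O)\le\tau .$$

**Theorem 3.** *For fMDPs as in Section 2, Algorithm 1 solves Problem 1 in randomized polynomial time in each of the following cases.*

*(i) The fMDP has coupling $\rho$ with $\rho T\le(11d^2)^{-4}$. The overhead is*

$$L=1+\frac{q\ln q}{\tau_1^2}\le q\ln q\cdot(2d)^{O(1)}(3/\varepsilon)^{O(H)} .$$

*(ii) The fMDP has relative coupling $\rho$ with $\rho T^2\le1/(6d^2)$. The overhead is*

$$L=1+\frac{q\ln q}{\tau_2^2}=O\!\left(\frac{q\ln q\cdot d^2H^4\ln^4(3/\varepsilon)}{\varepsilon^2}\right).$$

*In each case, one output works simultaneously for all dynamics, initial distributions and rewards that satisfy the assumptions.*

*Proof.* Run Algorithm 1 with $\tau=\tau_1$ in case (i) and $\tau=\tau_2$ in case (ii). Lemma 3(i) bounds the cost. Let $c(\Gamma)\le C$, and take $O$ and $\tilde O$ from Lemma 3(ii). By Theorem 2,

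$$J_{\hat\Gamma}\ge J(\tilde O)\ge J(O)-\varepsilon=J_{\hat\Gamma\cup\Gamma}-\varepsilon\ge J_\Gamma-\varepsilon .$$

Neither the algorithm nor the event in Lemma 3 involves the dynamics, the initial distribution or the reward. ∎

Theorems 1 and 3 together locate the threshold.

**Corollary 1.** *Fix $d\ge d_0$, $q\ge3$, and rational $\gamma\in[1/2,1)$, $\varepsilon\in(0,\varepsilon_0)$ and $\rho\in[0,1]$. Consider Problem 1 on fMDPs with these parameters and coupling $\rho$. If $\rho\le(11d^2)^{-4}/T$, a constant overhead is achievable in randomized polynomial time. If $\rho\ge\Lambda/T$, not even overhead $n^{c/\log\log n}$ is so achievable, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For fixed $d$, both bounds on $\rho$ are*

$$\Theta\!\left(\frac{1-\gamma}{\ln(1/\varepsilon)}\right).$$

**Remark 3.** At any coupling, overhead $1+nHq\ln q/\varepsilon^2$ suffices. To see this, take $\tau=\varepsilon/\sqrt{nH}$ and run the same policy under $O$ and $\tilde O$. Stop at an independent time that equals $t$ with probability $(1-\gamma)\gamma^t$. The normalized return is the expected reward at that time. By Lemma 3 and the chain rule, the two stopped trajectories have KL divergence at most $2nH\tau^2=2\varepsilon^2$. Pinsker's inequality then bounds the loss by $\varepsilon$.

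## 5 Conclusions

For fMDPs of bounded degree with local sensors and evenly spread rewards, the overhead needed for efficient sensor selection is governed by the number of interactions per variable within the effective horizon. When this number is small, a greedy rule that knows neither the dynamics nor the reward achieves an overhead independent of the size of the system. When it is large, even an almost polynomial overhead is NP-hard to achieve.

Several questions remain open. We do not know whether the exponential dependence on $H$ in Theorem 3(i) is necessary, and we have not optimized the dependence of the threshold on the degree. The guarantee concerns the optimal return of the selected sensors, and does not supply an efficient way to compute a policy. Actuator selection and observed global rewards are not covered.

## Appendix A: Theoretical Proofs

### A.1 Proof of Lemma 1

**Part (i).** Choose $x$ with $\langle w,x\rangle=1$ and $\langle v_i,x\rangle=0$ for all $i\in I(\Gamma)$. Flip every bit in each cloud whose wire evaluates to 1 on input $x$.

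This map preserves the initial distribution. It preserves the edge checks, because whole clouds are flipped. It preserves the gate checks, because the wire values at each gate sum to zero. It also fixes every bit that $\Gamma$ reads, and it flips every target bit.

Each target bit is therefore uniform given the readings. Actions do not affect the states, so every policy earns $\sigma/2$.

**Part (ii).** Choose at most $K$ indices whose vectors $v_i$ sum to $w$. Let $\Gamma$ contain all sensors in the corresponding clouds and all free sensors. Its cost is at most $KM$.

At time $t_0=\lceil\beta/\rho\rceil$, the checks are blank independently, each with probability at most $e^{-\beta}$. Group the checks by cloud or by gate. There are at most $2W$ groups, each of size at most $DM$. A given group contains at least $\eta M/10$ blank checks with probability at most

$$2^{DM}e^{-\beta\eta M/10}\le2^{-M}\le\frac1{4W}.$$

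So with probability at least $1/2$, every group has fewer than $\eta M/10$ blank checks. Assume this event, which the agent can observe.

In each cloud, the expander edges with recorded checks have a component of at least $0.9M$ vertices, which we call the *core*. Otherwise, some union of components would have size in $(0.1M,\,0.5M]$. Its outgoing edges would all be blank, and there are more than $\eta M/10$ of them.

Choose a representative bit in each core. The agent knows the XOR of this representative with every other bit of the core.

For each gate, fewer than $0.1M$ indices $l$ have a blank check. At most $0.3M$ indices lie outside one of the cores of its wires. Some index avoids both obstacles, so the agent knows the XOR of the representatives at the gate.

Let $x$ be the vector of representatives of the input wires. By induction through the circuit, the representative of each wire equals the value of that wire on $x$, plus a constant known to the agent. The purchased sensors reveal $\langle v_i,x\rangle$ for the chosen indices, and hence $\langle w,x\rangle$. The agent thus knows every core bit in every target cloud.

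It plays these bits and guesses the others with fair coins. Before time $t_0$, and whenever the event fails, it guesses all bits with fair coins. Its expected reward is $\sigma/2$ before time $t_0$, and at least $\sigma/2+0.9\sigma/4\ge\sigma/2+\sigma/5$ from then on. ∎

### A.2 Proof of Lemma 3

If the algorithm stops in step 1, its output costs at most $mC$ and contains every feasible $\Gamma$. Both claims then hold with $\tilde O=O$. Otherwise, $1/\theta\le m$.

**Running time.** For $i\in\Omega_j$, the marginal gain is $I(X_j;Y_i\mid Y_{\hat\Gamma\cap\Omega_j})/n$. To estimate it, sample $Y_{\hat\Gamma\cap\Omega_j}$ and compute the posterior of $X_j$. Then compute the mutual information of $X_j$ and $Y_i$ under this posterior. The result lies in $[0,\ln q]$, and its mean is the required conditional information.

Every requested accuracy is at least $\theta/(4m)\ge1/(4m^2)$. By Hoeffding's inequality, polynomially many samples make all estimates accurate with probability at least $1-\delta$. Assume that they are.

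**Part (i).** The initial set costs at most $C$. Each added sensor $i$ increases $\mathcal I$ by at least $\theta c_i/(2C)$, and $\mathcal I\le\ln q$. The added sensors therefore cost at most $2C\ln q/\theta=Cq\ln q/\tau^2$.

**Part (ii).** Each $i\in\Gamma\setminus\hat\Gamma$ was examined and rejected, so its marginal gain was then at most $\theta c_i/C$. By submodularity,

$$\mathcal I(\hat\Gamma\cup\Gamma)-\mathcal I(\hat\Gamma)\le\theta .$$

At site $j$, let $Y$ denote the readings of $\hat\Gamma$ and $Y'$ those of $\Gamma\setminus\hat\Gamma$. The agent observes $Y$. It draws $Y'$ from the conditional law given $Y$, computed for uniform $X_j$. This defines $\tilde O_j$, and

$$\frac1{|\mathcal S_j|}\sum_x\mathrm{KL}\big(O_j(\cdot\mid x)\,\|\,\tilde O_j(\cdot\mid x)\big)=I(X_j;Y'\mid Y).$$

The largest of these divergences is at most $q\,I(X_j;Y'\mid Y)$. By the chain rule, the average of the conditional informations over $j$ is $\mathcal I(\hat\Gamma\cup\Gamma)-\mathcal I(\hat\Gamma)$. The average of the largest divergences is therefore at most $q\theta=2\tau^2$. Pinsker's and Jensen's inequalities give $\operatorname{dist}(O,\tilde O)\le\tau$. ∎

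## Appendix B: Failure of Greedy Selection by Return

The greedy rule of [1] repeatedly adds the sensor that most increases the return, and [1] shows that complementary sensors defeat it. The following variant shows that no bounded overhead repairs it.

*Example 2:* A single site holds three uniform bits $x_1,x_2,x_3$, redrawn at each step. The action is a pair of bits, and

$$r=0.9\cdot\mathbf 1[a_1=x_1\oplus x_2]+0.1\cdot\mathbf 1[a_2=x_3].$$

One sensor reads $x_1$, and another reads $x_2$. Each of $k$ further sensors independently reveals $x_3$ with probability $1/2$, and otherwise outputs a blank. All costs are 1, and $C=2$.

The first two sensors together earn $0.95$, but neither adds anything without the other. Each sensor of $x_3$ strictly increases the return. The greedy rule therefore spends its first $k$ choices on $x_3$. With overhead $k/2$, it still earns at most $0.55$.
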